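# A 17/15-Approximation Algorithm for the Mixed Postman Problem with Restrictions on the Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edges postman problem asks for a cheapest tour of a mixed graph that uses every arc exactly once and every edge at least once, where edges have nonnegative costs. Zaragoza Martínez approximated the cost of the tour within $\frac43$, and the cost of its repeated edges within 2. We give a deterministic polynomial-time algorithm that lowers the first guarantee to $\frac{17}{15}$ and keeps the second. It rounds a linear programming relaxation whose integrality gap we show to be at least $\frac98$. We also prove that, unless P = NP, no constant guarantee below 2 is possible for the repeated edges and no polynomial-time approximation scheme exists for the tour, even with unit costs.

**Keywords:** *postman problem, mixed graph, approximation algorithm, integrality gap, hardness of approximation*

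## 1 Preliminaries

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges. For $S\subseteq V$, the edges with exactly one end in $S$ form the cut $\delta(S)$, and $d(S)=|\delta(S)|$. We abbreviate $d(\{v\})$ to $d(v)$ and $\sum_{i\in I}x_i$ to $x(I)$. The incidence vector of a set $J$ is $\chi^J$, and $\triangle$ denotes symmetric difference.

Every edge is given a fixed *reference orientation*. For $f\in\mathbb Q^E$, let $\partial f(v)$ be the sum of $f$ over the edges entering $v$ minus its sum over the edges leaving $v$. Components of $f$ may be negative. We call $f$ a *$b$-flow* if $\partial f=b$, and a *circulation* if $\partial f=0$. A vector is *half-integral* if its double is integral.

We rely on two classical facts about flows [6].

- If $b(V)=0$ and $x\ge0$, a $b$-flow with $|f_e|\le x_e$ for all $e$ exists if and only if $x(\delta(S))\ge b(S)$ for all $S\subseteq V$. Such a flow, or a violated inequality, can be found in polynomial time.
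- Over a nonempty polytope of circulations with integral lower and upper bounds, a linear function has an integral minimizer, which can be found in polynomial time.

For $T\subseteq V$, a *$T$-join* is a set $J\subseteq E$ such that $T$ is the set of vertices of odd degree in $(V,J)$. A *$T$-cut* is a cut $\delta(S)$ with $|S\cap T|$ odd. Every $T$-join meets every $T$-cut. An $\emptyset$-join is called an *even set*. The symmetric difference of two $T$-joins is even. An even set $D$ splits into circuits, so there is a circulation $\sigma^D$ with values $\pm1$ on $D$ and $0$ elsewhere.

## 2 The Edges Postman Problem

An *edges postman tour* of a strongly connected mixed graph $M=(V,E,A)$ is a closed walk that uses each arc of $A$ exactly once and each edge of $E$ at least once. Each use of an edge $e$ costs $c_e\ge0$. Loops need to be used only once, so we assume that there are none.

As in [17], the arcs can be replaced by demands. Let $G=(V,E)$, and let $b_v$ be the number of arcs leaving $v$ minus the number entering $v$. By Euler's theorem, a tour amounts to a choice of traversals of the edges, at least one for each edge, whose net values form an integral $b$-flow. The fewest traversals that give an edge the net value $k$ is

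$$\varphi(k)=|k|\quad\text{if }k\ne0,\qquad\qquad\varphi(0)=2 .$$

We therefore identify tours with integral $b$-flows $f$, and write $C(f)=\sum_{e\in E}c_e\varphi(f_e)$. The corresponding *edges postman set* has $\varphi(f_e)-1$ copies of each edge $e$.

**Problem:** Minimum edges postman problem.
**Input:** A graph $G=(V,E)$, demands $b\in\mathbb Z^V$, and costs $c\in\mathbb Q_+^E$.
**Output:** The least value $\mathrm{MEPT}(G,b,c)$ of $C(f)$ over all integral $b$-flows $f$.

**Problem:** Minimum edges postman set problem.
**Input:** As above.
**Output:** The least value $\mathrm{MEPS}(G,b,c)$ of $C(f)-c(E)$ over all integral $b$-flows $f$.

Feasibility requires that $b$ sum to zero on each component of $G$, and we assume this throughout. An integral $b$-flow can then be found on any spanning forest.

The problem is NP-hard, even on planar graphs [16]. Veerasamy [13] proposed an approximation algorithm for it. Zaragoza Martínez [17] showed that the guarantee of that algorithm lies between 2 and $\frac52$. He then gave an algorithm, EDGES4, with tight guarantees of $\frac43$ for tours and 2 for postman sets. We know of no later improvement, and $\frac43$ is still the ratio quoted by Chandrasekaran, Liu, and Ravi [2]. When arcs may also be repeated, approximating the cost of the repetitions is NP-hard [15].

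We address both guarantees of EDGES4. Theorem 2 replaces $\frac43$ by $\frac{17}{15}$. Theorem 3 shows that 2 is the best possible constant for postman sets unless P = NP.

## 3 Linear Programming Relaxation

From now on, let $T=\{v\in V: b_v+d(v)\text{ is odd}\}$. For an integral $b$-flow $f$, let $J(f)=\{e\in E: f_e\text{ is even}\}$.

**Lemma 1** *If $f$ is an integral $b$-flow, then $J(f)$ is a $T$-join. Conversely, given a $T$-join $J$, we can find in polynomial time an integral $b$-flow $g$ with $J(g)=J$.*

*Proof.* Modulo 2, the degree of $v$ in $J(f)$ equals $\sum_{e\in\delta(v)}(f_e+1)\equiv b_v+d(v)$. For the converse, take any integral $b$-flow $f$ and let $g=f+\sigma^{J\triangle J(f)}$. □

We use the relaxation with odd-cut constraints described in [17]:

$$
\begin{aligned}
\mathrm{LP}(G,b,c)&=\min c^\top x&&&(1)\\
\text{subject to}\qquad x(\delta(S))&\ge b(S)&&\text{for all }S\subseteq V&(2)\\
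x(\delta(S))&\ge d(S)+1&&\text{for all }S\subseteq V\text{ with }|S\cap T|\text{ odd}\quad&(3)\\
x_e&\ge1&&\text{for all }e\in E.&(4)
\end{aligned}
$$

If $f$ is an integral $b$-flow, then $x_e=\varphi(f_e)$ satisfies $x_e\ge|f_e|$ and $x_e\ge1+\chi^{J(f)}_e$. Hence $x$ is feasible, and $\mathrm{LP}(G,b,c)\le\mathrm{MEPT}(G,b,c)$.

Constraints (2) are separated by a flow computation. Constraints (3) are separated by a minimum $T$-cut computation with capacities $x_e-1$ [10]. An optimal solution can thus be found in polynomial time [8].

The *integrality gap* of the relaxation is the supremum of $\mathrm{MEPT}/\mathrm{LP}$ over all instances with $\mathrm{LP}>0$.

**Theorem 1** *There is an instance with $\mathrm{MEPT}=18$ for which (2)–(4) has a half-integral solution of cost 16. Hence the integrality gap is at least $\frac98$.*

*Proof.* Take a circuit $v_1w_1v_2w_2v_3w_3v_4w_4v_1$ whose edges cost 1, and add chords $v_1v_3$ and $v_2v_4$ of cost 2. Indices are read modulo 4. Give each $w_i$ demand $3$ and each $v_i$ demand $-3$.

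Let $x$ be $\frac32$ on the circuit and 1 on the chords, so that $c^\top x=16$. Sending $\frac32$ to each $w_i$ from each of its neighbors shows that (2) holds. Every nontrivial cut contains at least two edges of the circuit, so (3) holds.

Now consider an integral $b$-flow. It sends some amount $a_i$ from $v_i$ to $w_i$, and $3-a_i$ from $v_{i+1}$ to $w_i$. It must then send $a_{i-1}-a_i$ out of $v_i$ along the chord. The two edges at $w_i$ cost 3 in total if $a_i\in\{1,2\}$, and at least 5 otherwise. A chord costs 2 if it carries $\pm1$, and at least 4 otherwise.

A total below 18 would therefore force the $a_i$ to alternate between 1 and 2. Then $v_1$ and $v_3$ would send the same nonzero net amount to each other, which is impossible. The choice $a=(1,1,2,2)$ costs exactly 18. □

This graph is a subdivision of $K_4$, which is also the extremal graph in the related problem of finding 3-flows with large support [3].

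## 4 Fractional T-Joins

A *fractional $T$-join* is a vector $y\in\mathbb Q_+^E$ with $y(\delta(S))\ge1$ for every $T$-cut $\delta(S)$.

**Lemma 2 (Edmonds and Johnson [4])** *Let $w\in\mathbb Q_+^E$. A $T$-join $J$ of minimum weight can be found in polynomial time, and $w(J)\le w^\top y$ for every fractional $T$-join $y$.*

Constraints (3) and (4) say that $x-\mathbf 1$ is a fractional $T$-join. The critical components in our analysis are those slightly above $\frac13$. We decrease them, at the expense of others, by mixed-integer rounding (see [9]). Writing $\langle s\rangle=s-\lfloor s\rfloor$, define for $z\ge0$

$$\mu(z)=\tfrac13\Big(\big\lfloor\tfrac{5z}2\big\rfloor+\min\big\{1,\,2\big\langle\tfrac{5z}2\big\rangle\big\}\Big),\qquad\gamma(z)=\tfrac78z+\tfrac18\mu(z).$$

**Lemma 3** *If $(z_e)_{e\in E}$ is a fractional $T$-join, then so is $(\gamma(z_e))_{e\in E}$. Furthermore:*

*(a) $\gamma(z)\le\frac{13}{12}z$ for all $z\ge0$;*

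*(b) $\gamma(z)\le\frac{21z+1}{24}$ for $0\le z\le\frac25$;*

*(c) $\gamma(z)\le z$ for $\frac25\le z\le\frac12$ and for $z\ge1$.*

*Proof.* By convexity, it is enough to prove the first statement with $\mu$ in place of $\gamma$. Let $s_e=\frac52z_e$. Put $(k_e,r_e)=(\lfloor s_e\rfloor,\langle s_e\rangle)$ if $\langle s_e\rangle<\frac12$, and $(k_e,r_e)=(\lfloor s_e\rfloor+1,0)$ otherwise. Then $k_e+r_e\ge s_e$ and $3\mu(z_e)=k_e+2r_e$.

Let $K$ and $R$ be the sums of the $k_e$ and of the $r_e$ over a $T$-cut. We know that $K+R\ge\frac52$, and we need $K+2R\ge3$. This is clear if $K\ge3$. Otherwise the integer $K$ is at most 2, and $K+2R\ge5-K\ge3$.

Part (a) follows from $\mu(z)\le\frac53z$. Part (b) follows from $\mu(z)\le\frac13$ on $[0,\frac25]$. On $[\frac25,\frac12]$ we have $\mu(z)=\frac{5z-1}3\le z$. Finally, $\min\{1,2r\}\le r+\frac12$ gives $\mu(z)\le\frac{5z+1}6$, which is at most $z$ for $z\ge1$. □

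## 5 Approximation Algorithms

The next two sections describe two ways of turning a fractional $b$-flow into a tour. The first, PARITY, is good on edges that carry little flow. The second, HALVES, is good on edges that carry about $\frac32$ units. Our algorithm runs both.

Keeping the better of two complementary tours is the strategy that Frederickson [7] and Raghavachari and Veerasamy [11] used for the mixed postman problem. Bounding a $T$-join by means of a linear programming solution goes back to Wolsey [14].

The bounds are expressed through four even continuous functions on $\mathbb R$. Each is affine between consecutive multiples of $\frac12$ and has the following values.

| $t$ | $0$ | $\frac12$ | $1$ | $\frac32$ | $t\ge2$ |
|---|---|---|---|---|---|
| $p_1(t)$ | $1$ | $1$ | $1$ | $\frac32$ | $t$ |
| $q_1(t)$ | $1$ | $1$ | $1$ | $\frac12$ | $0$ |
| $p_2(t)$ | $\frac32$ | $\frac32$ | $1$ | $\frac32$ | $t$ |
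| $q_2(t)$ | $\frac12$ | $0$ | $\frac12$ | $0$ | $0$ |

In procedure $i$, an edge with flow $t$ is charged $p_i(t)$ traversals, and $q_i(t)$ more if it belongs to a certain $T$-join. Both procedures use the following form of flow integrality.

**Lemma 4** *Let $f$ and $g$ be $b$-flows and let $\theta>0$ be rational. For each $e\in E$, let $\psi_e$ be a function that is affine on every interval $[g_e+k\theta,\,g_e+(k+1)\theta]$ with $k\in\mathbb Z$, with rational coefficients computable in polynomial time. Then we can find in polynomial time a $b$-flow $h\in g+\theta\mathbb Z^E$ such that $\sum_e\psi_e(h_e)\le\sum_e\psi_e(f_e)$.*

*Proof.* The vector $r=(f-g)/\theta$ is a circulation. Consider the polytope of circulations $r'$ with $\lfloor r_e\rfloor\le r'_e\le\lceil r_e\rceil$ for all $e$. It contains $r$, and $\sum_e\psi_e(g_e+\theta r'_e)$ is affine on it. Take an integral minimizer $r'$ and set $h=g+\theta r'$. □

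## 6 Zaragoza Martínez's Algorithm with New Weights

EDGES4 selects a $T$-join of minimum cost and then finds a flow with the parities that this join prescribes. The join is selected without regard to the flow. However, an edge that already carries two units of flow can be put in the join for free. PARITY keeps the two steps of EDGES4 and changes the weights accordingly.

Given a $b$-flow $f$, PARITY proceeds as follows.

1. Find a $T$-join $J$ of minimum weight for the weights $c_eq_1(f_e)$.
2. Use Lemma 1 to find an integral $b$-flow $g$ with $J(g)=J$.
3. Apply Lemma 4 to $f$ and $g$, with $\theta=2$ and $\psi_e(t)=c_e\max\{1+\chi^J_e,|t|\}$. Output the resulting flow $f^1$.

**Lemma 5** *The output $f^1$ of* PARITY *is an integral $b$-flow, and for every fractional $T$-join $y$,*

$$C(f^1)\le\sum_{e\in E}c_e\big(p_1(f_e)+q_1(f_e)\,y_e\big).\tag5$$

*Proof.* If $e\in J$, then $g_e+2\mathbb Z$ is the set of even integers. The function $\max\{2,|t|\}$ equals $\varphi$ on this set and is affine between its consecutive points. If $e\notin J$, the same is true of $\max\{1,|t|\}$ and the odd integers. Thus Lemma 4 applies, $f^1$ is integral, and

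$$C(f^1)=\sum_e\psi_e(f^1_e)\le\sum_e\psi_e(f_e)=\sum_{e\in E}c_ep_1(f_e)+\sum_{e\in J}c_eq_1(f_e).$$

Lemma 2 bounds the last sum by $\sum_ec_eq_1(f_e)y_e$. □

## 7 Our Algorithm

Rounding every flow value to a neighboring integer loses nothing on edges with $|f_e|\ge1$. An edge with $f_e=0$, however, is then traversed twice, while the relaxation may pay for it only once. HALVES halves this loss by rounding only to half-integers and finishing with two circulations instead of one. Adding and subtracting the circulations of two even sets is a familiar device in the theory of nowhere-zero 4-flows (see [18]).

Given a $b$-flow $f$ and a fractional $T$-join $y$, HALVES proceeds as follows.

1. Apply Lemma 4 to $f$ and any integral $b$-flow, with $\theta=\frac12$ and $\psi_e(t)=c_e(p_2(t)+q_2(t)y_e)$. Let $h$ be the resulting half-integral $b$-flow.
2. Find a $T$-join $J$ of minimum weight for the weights $c_eq_2(h_e)$.
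3. Let $P=\{e:h_e\notin\mathbb Z\}$ and $g=h+\frac12\sigma^P$. Let $D=J\triangle J(g)$ and $D'=D\triangle P$.
4. Output the cheapest flow $f^2$ among the four flows $h\pm\frac12\sigma^D\pm\frac12\sigma^{D'}$.

**Lemma 6** HALVES *is well defined, its output $f^2$ is an integral $b$-flow, and*

$$C(f^2)\le\sum_{e\in E}c_e\big(p_2(f_e)+q_2(f_e)\,y_e\big).\tag6$$

*Proof.* The vector $2h$ is integral, its odd components are those in $P$, and $\partial(2h)=2b$ is even at every vertex. Hence $P$ is an even set, and $g$ is an integral $b$-flow that agrees with $h$ outside $P$. By Lemma 1, $D$ is even, and therefore so is $D'$.

An edge of $P$ lies in exactly one of $D$ and $D'$. Any other edge lies in both or in neither. It follows that the four vectors in step 4 are integral $b$-flows.

We claim that, for each edge $e$, the average of $\varphi$ over its four values is $p_2(h_e)+q_2(h_e)\chi^J_e$.

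Suppose first that $e\in P$. The values are $h_e-\frac12$ and $h_e+\frac12$, twice each. The average is $\frac32$ if $|h_e|=\frac12$, and $|h_e|$ otherwise. This agrees with the claim, as $q_2(h_e)=0$.

Suppose now that $e\notin P$, so that $e\in J(g)$ exactly when $h_e$ is even. If $e\notin D$, all four values equal $h_e$. If $e\in D$, they are $h_e-1,\,h_e,\,h_e,\,h_e+1$.

- Let $h_e=0$. If $e\in J$, then $e\notin D$ and the average is 2. If $e\notin J$, then $e\in D$ and the average is $\frac14(1+2+2+1)=\frac32$.
- Let $|h_e|=1$. If $e\in J$, then $e\in D$ and the average is $\frac14(2+1+1+2)=\frac32$. If $e\notin J$, then $e\notin D$ and the average is 1.
- Let $|h_e|\ge2$. The four values are nonzero and have the same sign, so the average is $|h_e|$.

This proves the claim. Using the claim, then Lemma 2, and then step 1, we get

$$
\begin{aligned}
C(f^2)&\le\sum_ec_e\big(p_2(h_e)+q_2(h_e)\chi^J_e\big)\\
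&\le\sum_ec_e\big(p_2(h_e)+q_2(h_e)y_e\big)\le\sum_ec_e\big(p_2(f_e)+q_2(f_e)y_e\big).\qquad\square
\end{aligned}
$$

As an illustration, take the instance of Theorem 1, the fractional flow described there, and $y=x-\mathbf 1$. Bound (5) charges 14 to the circuit and 4 to the chords. Bound (6) charges 12 to the circuit and 6 to the chords. Both bounds equal the optimum, although the losses fall on different edges.

Our algorithm, called ROUND, is the following.

1. Find an optimal solution $x$ of (1)–(4), and a $b$-flow $f$ with $|f_e|\le x_e$ for all $e$.
2. Let $y_e=\gamma(x_e-1)$ for all $e$.
3. Run PARITY on $f$ and HALVES on $(f,y)$, and output the cheaper of $f^1$ and $f^2$.

**Theorem 2** *Algorithm* ROUND *is deterministic and runs in polynomial time. The cost $C^R$ of its output satisfies*

$$C^R\le\tfrac{17}{15}\,\mathrm{LP}(G,b,c)\qquad\text{and}\qquad C^R-c(E)\le2\big(\mathrm{LP}(G,b,c)-c(E)\big).$$

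*In particular, it is a $\frac{17}{15}$-approximation algorithm for the minimum edges postman problem and a 2-approximation algorithm for the minimum edges postman set problem. If the solution $x$ found in step 1 is half-integral, then $C^R\le\frac98\mathrm{LP}(G,b,c)$.*

*Proof.* Besides solving the relaxation, the algorithm performs a constant number of flow and $T$-join computations. Let $z_e=x_e-1$. Then $(z_e)$ is a fractional $T$-join, and by Lemma 3 so is $y$.

*Postman sets.* We have $p_1(f_e)\le1+z_e$ and $q_1(f_e)\le1$. Applying (5) to the fractional $T$-join $(z_e)$ gives $C(f^1)-c(E)\le2\sum_ec_ez_e$, as required.

*Tours.* Let $p=11p_1+4p_2$ and $q=11q_1+4q_2$. By (5) and (6),

$$15\,C^R\le11\,C(f^1)+4\,C(f^2)\le\sum_ec_e\big(p(f_e)+q(f_e)\gamma(z_e)\big).$$

Since $p$ and $q$ are even functions, it suffices to prove that

$$p(t)+q(t)\gamma(z)\le17(1+z)\qquad\text{whenever }z\ge0\text{ and }0\le t\le1+z.\tag7$$

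For $t\le1$ we have $p(t)\le17$ and $q(t)\le13$. By Lemma 3(a), the left side of (7) is at most $17+\frac{169}{12}z\le17(1+z)$.

On $[1,\infty)$ the functions $p_1,p_2,q_1,q_2$ are convex, so the left side of (7) is convex in $t$ there. The case $t=1$ is settled, so only $t=1+z$ remains. As $p(1+z)=15(1+z)$, we must show that $q(1+z)\gamma(z)\le2(1+z)$. From the table,

$$q(1+z)=\begin{cases}13-15z&\text{if }0\le z\le\frac12,\\11(1-z)&\text{if }\frac12\le z\le1,\\0&\text{if }z\ge1.\end{cases}$$

If $z\le\frac25$, Lemma 3(b) gives

$$2(1+z)-q(1+z)\gamma(z)\ge2(1+z)-\frac{(13-15z)(21z+1)}{24}=\frac{35}{24}(1-3z)^2\ge0.$$

If $\frac25\le z\le\frac12$, Lemma 3(c) gives

$$2(1+z)-q(1+z)\gamma(z)\ge2(1+z)-(13-15z)z=(3z-1)(5z-2)\ge0.$$

If $\frac12\le z\le1$, Lemma 3(a) gives

$$q(1+z)\gamma(z)\le\tfrac{143}{12}z(1-z)\le\tfrac{143}{48}<3\le2(1+z).$$

The case $z\ge1$ is trivial. This proves (7).

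*Half-integral solutions.* If $x$ is half-integral, then $y_e\le z_e$ for all $e$, by parts (a) and (c) of Lemma 3. We repeat the argument with $p=6p_1+2p_2$ and $q=6q_1+2q_2$. It now suffices to show that $p(t)+q(t)z\le9(1+z)$ for half-integral $z\ge0$ and $0\le t\le1+z$.

For $t\le1$ the left side is at most $9+7z$. By convexity, only $t=1+z$ with $z\ge\frac12$ remains. For $z=\frac12$ the left side is $12+\frac32=9\cdot\frac32$. For $z\ge1$ it is $8(1+z)$. □

By Theorems 1 and 2, the integrality gap of (1)–(4) lies between $\frac98$ and $\frac{17}{15}$. These bounds differ by $\frac1{120}$.

## 8 Hardness of Approximation

We now show that the guarantee of 2 for postman sets cannot be lowered. The reduction starts from the following problem.

**Problem:** Label cover.
**Input:** A bipartite graph $H$ with sides $U$ and $W$, edge set $F$, and no isolated vertices; a set of labels $[L]=\{1,\dots,L\}$; and a map $\pi_a:[L]\to[L]$ for each $a\in F$.
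**Output:** The largest number of edges satisfied by a labeling $\lambda:U\cup W\to[L]$. An edge $a=uw$, with $u\in U$ and $w\in W$, is *satisfied* if $\pi_a(\lambda(u))=\lambda(w)$.

The next lemma follows from the PCP theorem [1] and Raz's parallel repetition theorem [12]. For the bounded-degree form, see Feige [5].

**Lemma 7 ([1, 5, 12])** *For every $\eta>0$ there are integers $L$ and $\Delta$ with the following property. Given a label cover instance with $L$ labels and maximum degree at most $\Delta$, it is NP-hard to distinguish the case in which some labeling satisfies all edges from the case in which every labeling satisfies at most $\eta|F|$ edges.*

**Theorem 3** *For every fixed $\epsilon\in(0,1]$, it is NP-hard to approximate the minimum edges postman set problem within $2-\epsilon$. There is also a constant $\epsilon_0>0$ such that it is NP-hard to approximate the minimum edges postman problem within $1+\epsilon_0$. Both statements hold even when every edge has cost 1.*

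In the construction, the $T$-join chooses labels for $U$ and the flow chooses labels for $W$. If the labels agree, the same repeated edges correct the parities and carry the flow. Otherwise these two tasks are paid for separately.

*Proof.* Fix a rational $\eta\in(0,\frac15]$, and take an instance as in Lemma 7. Let $m=|F|$ and $N=\lceil3L\Delta/\eta\rceil$. We write $\deg$ for degrees in $H$.

*Construction.* We build $G$ together with its reference orientation.

For each $w\in W$, number the edges of $H$ at $w$ from 1 to $\deg w$. Create vertices $s_w$ and $t_w$, and a vertex $r(w,j,\ell)$ for each $j\in[L]$ and $0<\ell<\deg w$. For every $j$, put $r(w,j,0)=s_w$ and $r(w,j,\deg w)=t_w$. A triple $(w,j,\ell)$ with $1\le\ell\le\deg w$ is called a *step*.

Let $a=uw$ be the $\ell$-th edge at $w$, let $i\in[L]$, and let $j=\pi_a(i)$. Create a path $Z(a,i)=v_0v_1\cdots v_{2N}$ on new vertices. We call it a *zigzag* of $u$, and say that it *belongs to* the step $(w,j,\ell)$. Its edges cost 1 and are oriented from the end of odd index to the end of even index. Attach it by the following *spokes*, each of cost $4N\Delta$:

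- one from each of $v_1,v_3,\dots,v_{2N-1}$ to $r(w,j,\ell-1)$;
- one from $r(w,j,\ell)$ to each of $v_0,v_2,\dots,v_{2N-2}$.

For each $u\in U$, create vertices $s_u$ and $t_u$. For each $i\in[L]$, list the zigzags $Z(a,i)$ with $a$ incident to $u$ in any order. Add *links* from $s_u$ to the first vertex of the first zigzag, from the last vertex of each zigzag to the first vertex of the next, and from the last vertex of the last zigzag to $t_u$. The resulting path between $s_u$ and $t_u$ is the *row* $(u,i)$. Add also a link from $s_w$ to $t_w$ for each $w\in W$. Every link costs $\Delta$, and there are $L(m+|U|)+|W|\le3Lm$ links.

Define $\beta\in\mathbb Z^V$ by

$$\beta(s_u)=-1,\quad\beta(t_u)=1\quad(u\in U),\qquad\beta(s_w)=-2N,\quad\beta(t_w)=2N\quad(w\in W),$$

and $\beta=0$ elsewhere. Let $b=\partial\mathbf 1+\beta$. Each pair $s_u,t_u$ and each pair $s_w,t_w$ lies in one component of $G$, so the instance is feasible. Since $\partial\mathbf 1(v)\equiv d(v)\pmod 2$, we have $T=\{s_u,t_u:u\in U\}$.

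The integral $b$-flows are the vectors $f=\mathbf 1+g$ with $g$ an integral $\beta$-flow. For such a flow, $J(f)=\{e:g_e\text{ is odd}\}$ and

$$C(f)-c(E)=\sum_ec_e\,\xi(g_e),\qquad\text{where }\xi(k)=\varphi(1+k)-1=\big||1+k|-1\big|.$$

Note that $\xi(0)=\xi(-2)=0$ and $\xi(1)=1$. For every integer $k$,

$$\xi(k)\ge k,\qquad\xi(k)\ge|k|-2,\qquad\text{and}\qquad\xi(k)\ge1\text{ if }k\text{ is odd}.\tag8$$

*Satisfiable instances.* Suppose that $\lambda$ satisfies all edges. Let $g$ be 1 on the rows $(u,\lambda(u))$, be $-2$ on the spokes of the zigzags in those rows, and be 0 elsewhere.

Then $\partial g=0$ at every vertex of a zigzag, and $\partial g=\beta$ at all $s_u$ and $t_u$. A chosen zigzag belonging to $(w,j,\ell)$ takes $2N$ units from $r(w,j,\ell-1)$ and delivers them to $r(w,j,\ell)$. Exactly one chosen zigzag belongs to each step $(w,\lambda(w),\ell)$, and none belongs to any other step. Hence $g$ is a $\beta$-flow, and

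$$\mathrm{MEPS}(G,b,c)\le2Nm+\Delta(m+|U|)\le2Nm(1+\eta).\tag9$$

*Instances far from satisfiable.* Suppose that every labeling satisfies at most $\eta m$ edges. Let $f=\mathbf 1+g$ be any integral $b$-flow, and let $J=J(f)$. For $u\in U$, let $J_u$ consist of the edges of $J$ that lie in a zigzag of $u$ or are spokes of such a zigzag.

Suppose that $J_u$ has no spoke. Inner vertices of rows are not in $T$, so each row of $u$ is contained in $J$ or disjoint from it. Since $s_u\in T$, an odd number of these rows are contained in $J$.

Call $u$ *clean* if $J_u$ has no spoke and $J$ contains exactly one row of $u$. Denote that row by $(u,\lambda(u))$. For a clean vertex, $c(J_u)=2N\deg u$. If $u$ is not clean, then $J_u$ contains a spoke or the zigzags of three rows, so $c(J_u)\ge4N\deg u$. In this case choose $\lambda(u)$ arbitrarily. Let $m'$ be the number of edges of $H$ whose end in $U$ is not clean. Then

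$$\sum_{u\in U}c(J_u)\ge2N(m+m').\tag{10}$$

Consider a step $(w,j,\ell)$, and let $a=uw$ be the $\ell$-th edge at $w$. Call the step *costly* if $u$ is clean and $\pi_a(\lambda(u))\ne j$. A zigzag that belongs to a costly step has no edge in $J$.

Let $n(w,j,\ell)$ be the number of costly steps among $(w,j,1),\dots,(w,j,\ell)$. Let $n_w=\min_jn(w,j,\deg w)$, and let $\lambda(w)$ be a label attaining this minimum. Then $n_w$ counts the edges $uw$ that have $u$ clean and are not satisfied by $\lambda$. Therefore

$$\sum_{w\in W}n_w\ge m-m'-\eta m.\tag{11}$$

Next we define a potential $\rho:V\to\{0,\dots,\Delta\}$. Put

$$\rho(r(w,j,\ell))=\min\{n_w,\,n(w,j,\ell)\}.$$

For every $j$ this gives $\rho(s_w)=0$ and $\rho(t_w)=n_w$, so the definition is consistent. In a zigzag belonging to $(w,j,\ell)$, the vertices of odd index receive the potential of $r(w,j,\ell-1)$, and those of even index receive the potential of $r(w,j,\ell)$. Finally, put $\rho(s_u)=\rho(t_u)=0$.

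Let $\tau_e$ be the potential of the head of $e$ minus that of its tail. Then

$$\sum_e\tau_eg_e=\sum_v\rho(v)\beta(v)=2N\sum_{w\in W}n_w.\tag{12}$$

On a spoke, $\tau_e=0$. On a zigzag edge, $\tau_e\in\{0,1\}$. Moreover, $\tau_e=1$ only if the zigzag belongs to a costly step, and then $e\notin J$. Hence (8) gives

$$c_e\xi(g_e)\ge c_e\chi^J_e+\tau_eg_e\qquad\text{for every spoke and every zigzag edge.}$$

On a link, $|\tau_e|\le\Delta=c_e$, so (8) gives $c_e\xi(g_e)\ge\tau_eg_e-2\Delta$. We add these inequalities over all edges and use (10)–(12) and $6L\Delta\le2N\eta$:

$$C(f)-c(E)\ge2N(m+m')+2N(m-m'-\eta m)-6L\Delta m\ge2Nm(2-2\eta).\tag{13}$$

*Conclusion.* For fixed $\eta$, the numbers $L$, $\Delta$, and $N$ are constants. The construction therefore takes polynomial time, and $c(E)\le\kappa m$ for a constant $\kappa$.

The ratio of the bounds in (13) and (9) is $\frac{2-2\eta}{1+\eta}$, which exceeds $2-\epsilon$ when $\eta$ is small. This proves the first statement.

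For the second, take $\eta=\frac15$. Then $\mathrm{MEPT}$ is at most $c(E)+\frac{12}5Nm$ in one case and at least $c(E)+\frac{16}5Nm$ in the other. The ratio of these values is at least $1+\frac{4N}{5\kappa+12N}$, a constant greater than 1.

To obtain unit costs, replace each edge of cost $k$ by a path of $k$ edges of cost 1 whose inner vertices have demand 0. A flow has the same value along the whole path, so neither optimum changes. □

Theorem 3 also holds when the input is a mixed graph. Indeed, $\sum_v|b_v|$ is polynomially bounded in the construction, so polynomially many arcs realize the demands. One more directed circuit through all vertices makes the mixed graph strongly connected without changing them.

## 9 Further Work

Unless P = NP, the best constant guarantee for the minimum edges postman set problem is exactly 2. For tours the best constant is not known, and we do not claim that our analysis of ROUND is tight. In particular, we leave open whether the integrality gap of (1)–(4) equals $\frac98$, as the half-integral case suggests. By Theorem 1, a guarantee below $\frac98$ would require a stronger lower bound than this relaxation.
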